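# How the Effective Receptive Field Breaks Up in Very Deep Random Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective receptive field of a random convolutional network is Gaussian on average. We determine its shape in a single network whose depth and channel count grow together. For ReLU networks on images, with $C$ channels and depth $n\sim\lambda C\log C$, the limiting shape is Gaussian if and only if $\lambda\le1$. For $\lambda>1$ it is a random mixture of Gaussian bumps. Every bump has exactly half the usual variance, the centers are independent Gaussian vectors, and the weights have the Poisson–Dirichlet law with parameter $\lambda^{-1/2}$. We assume Gaussian weights, stride one, and $C$ channels on every layer including the input. The ReLU result holds for constant inputs, and for all bounded inputs when there are random biases and the weight variance is below He's value. The same law holds for linear networks and in every spatial dimension, with an explicit change of threshold.

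## 1 Introduction

A unit in a deep convolutional network (CNN) is connected to a large region of the input, but responds mostly to a small part of it. Luo, Li, Urtasun and Zemel [1] named this part the *effective receptive field* (ERF), and measured it by the gradient of the unit with respect to the input. For $n$ layers of random weights, they found that the variance of this gradient has a Gaussian profile of width proportional to $\sqrt n$.

That variance is an average over networks, and its shape does not depend on the number of channels. In practice the weights are drawn once. We therefore ask: *when a network is too deep for its channels to supply this average, what shape does its ERF take?*

Weight sharing suggests that something should change. Each layer multiplies the gradient energy at each spatial frequency by a random factor close to one. After enough layers, a few frequencies carry almost all of the energy. This observation does not say where in the image that energy lies.

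We show that each dominant frequency contributes a Gaussian bump with half the variance found in [1], displaced from the center of the receptive field. We find the joint limit law of the weights and positions of all the bumps. Averaging normalized ERFs over random seeds hides this structure, because the average is again Gaussian, with a larger variance.

Section 2 states and proves the theorem, starting with linear networks and ending with ReLU networks. Section 3 derives consequences for measuring ERFs, and Section 4 discusses earlier work.

## 2 The Effective Receptive Field of a Single Network

Index pixels by $i\in\mathbb Z^d$. Fix an odd kernel size $k\ge3$. Let $v$ be a strictly positive symmetric probability vector on the centered $k\times\cdots\times k$ window, with covariance $\sigma^2I$. The standard choice is uniform, with $\sigma^2=(k^2-1)/12$. Given an input $x^0:\mathbb Z^d\to\mathbb R^C$, set

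$$a^p(i)=\beta^p+\sum_mW^p(m)\,x^{p-1}(i+m),\qquad x^p=\phi(a^p),\qquad 1\le p\le n.$$

The $C\times C$ matrices $W^p(m)$ have $\mathcal N(0,2\gamma v(m)/C)$ entries, and the biases $\beta^p$ have $\mathcal N(0,\sigma_b^2)$ entries, all independent. The gain $\gamma>0$ is fixed, and $\gamma=1$ is He initialization [2]. We consider three settings.

- **(L)** $\phi$ is the identity. Put $C_*=C$.
- **(F)** $\phi$ is the ReLU, $\sigma_b\ge0$, and $x^0$ is nonzero and spatially constant. Put $C_*=C/2$.
- **(G)** $\phi$ is the ReLU, $\gamma<1$, $\sigma_b\ge1/C$, and $x^0$ is any deterministic input with $\sup_i\|x^0(i)\|^2=O(C)$. Put $C_*=C/2$.

Let $y$ be the first coordinate of $a^n(0)$, and let $L=\sigma\sqrt n$. The ERF is the probability measure $\mu_n$ that puts mass proportional to $\|\partial y/\partial x^0(i)\|^2$ at $i/L$. If the gradient vanishes, define it arbitrarily. In these units the profile of [1] is $\mathcal N(0,I)$.

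For $0<\alpha<1$, the Poisson–Dirichlet law $\mathrm{PD}(\alpha)$ is obtained by taking a Poisson process on $(0,\infty)$ with intensity $x^{-1-\alpha}dx$ and dividing its ranked points by their sum [3].

**Theorem.** *In any of the three settings, let $n\to\infty$ with $\log C=O(\log n)$ and*

$$\frac{n}{d\,C_*\log n}\to\lambda\in[0,\infty).$$

1. *If $\lambda\le1$, then $\mu_n\to\mathcal N(0,I)$ weakly, in probability.*
2. *If $\lambda>1$, then $\mu_n$ converges in distribution, for the weak topology, to*
$$\mu=\sum_{j\ge1}P_j\,\mathcal N\big(\xi_j,\tfrac12I\big).$$
*Here $(P_j)\sim\mathrm{PD}(\lambda^{-1/2})$, and the $\xi_j$ are i.i.d. $\mathcal N(0,\frac{\sqrt\lambda}{2}I)$ vectors independent of $(P_j)$.*

*In both cases the spatial moments of $\mu_n$ converge jointly with it.*

**Remarks:** (1) If $\lambda>0$, then $\log n\sim\log C$. For ReLU networks with $d=2$, the depth is thus $n\sim\lambda C\log C$. (2) The measure $\mu$ is almost surely not Gaussian. Otherwise, dividing its characteristic function by that of $\mathcal N(0,\frac12I)$ would give a Gaussian law with infinitely many atoms.

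### 2.1 The basic case: a linear stack in the frequency domain

Until Section 2.6 we study back-propagation through a linear network with slightly unequal widths. Let $C_0=1$, and suppose that

$$C_*/2\le C_p\le2C_*\quad(1\le p\le n),\qquad\sum_{p=1}^n\big|C_p^{-1}-C_*^{-1}\big|\le n^{-1/4}.\tag{1}$$

Let $g_0$ be the unit impulse at the origin, and let $g_p(i)=\sum_mW_p(m)g_{p-1}(i-m)$. The $C_p\times C_{p-1}$ matrices $W_p(m)$ have independent $\mathcal N(0,v(m)/C_p)$ entries. Define $\mu_n$ using $\|g_n(i)\|^2$. Scalar factors do not affect $\mu_n$, so this includes (L). We use only $L\sim\sigma\sqrt n$.

Write $\mathcal F_p$ for the information in the first $p$ steps, $\iota=\sqrt{-1}$, and $\tau=n/C_*=O(\log n)$. For $z=(t,s)\in\mathbb R^{2d}$, define

$$M(w)=\sum_mv(m)e^{w\cdot m/L},\qquad f_p(z)=\sum_ig_p(i)e^{(s+\iota t)\cdot i/L},$$
$$X_p(z)=\log\|f_p(z)\|^2-p\log M(2s).$$

Then $e^{X_p(z)}$ is a martingale of mean one, and $n\log M(w)\to w\cdot w/2$ locally uniformly in $w\in\mathbb C^d$.

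The function $X_p$ is even and $2\pi L$-periodic in $t$. Let $H=[0,\pi L]\times[-\pi L,\pi L]^{d-1}$, with volume $N\asymp n^{d/2}$. Parseval's identity gives

$$\int e^{2s\cdot x}\mu_n(dx)=M(2s)^n\,\frac{Z(s)}{Z(0)},\qquad Z(s)=\int_He^{X_n(t,s)}dt,\tag{2}$$

where $M(2s)^n\to e^{2|s|^2}$.

It suffices to prove joint convergence of (2) at finitely many $s$. Indeed, Skorokhod's representation then makes the convergence almost sure at all rational $s$. Convergence of these Laplace transforms implies convergence of the measures and their moments.

Below, $s$ always ranges over a bounded set. Constants $K,c>0$ may depend on that set, on the fixed parameters, and on the number of points considered.

### 2.2 The effect of one layer

For two points $z=(t,s)$ and $z'=(t',s')$, put

$$R_p=\frac{|\langle f_p(z),f_p(z')\rangle|^2}{\|f_p(z)\|^2\|f_p(z')\|^2},\qquad\delta=1-\frac{|M(s+s'+\iota(t-t'))|^2}{M(2s)M(2s')},\qquad\bar R_p=(1-\delta)R_{p-1}.$$

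Also put $Y_p=1-R_p$ and $\bar Y_p=1-\bar R_p$. We have

$$n\,\delta(z,z+u)\to|u|^2,\qquad n\,\delta(z,z')\ge c\,\mathrm{dist}(t-t',2\pi L\mathbb Z^d)^2.\tag{3}$$

The first statement follows from the expansion of $\log M$. For the second, let $v'$ be the probability vector proportional to $v(m)e^{(s+s')\cdot m/L}$, so that $v'\ge v/2$ for large $n$. Since $M(s+s')^2\le M(2s)M(2s')$,

$$\delta\ge\sum_{m,m'}v'(m)v'(m')\big[1-\cos\big((t-t')\cdot(m-m')/L\big)\big].$$

Keeping neighboring $m,m'$ proves the bound, with $c$ depending only on $v$.

Let $\ell=n^\epsilon$, where $\epsilon\in(0,\frac14]$ will be chosen small. A *configuration* is a finite set of points $(t,s)$, divided into $r$ groups, such that:

- every $t$ lies in $H$ at distance at least $\ell$ from $\partial H$;
- the $t$'s of different groups are at least $\ell$ apart.

Each group has a distinguished *anchor* $z_j$. For $\theta\in[0,2]$, define a probability measure $Q$ by

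$$\frac{dQ}{d\mathbb P}=\prod_{p=1}^n\frac{e^{\theta\sum_j\Delta X_p(z_j)}}{\Lambda_p},\qquad\Lambda_p=\mathbb E\big[e^{\theta\sum_j\Delta X_p(z_j)}\mid\mathcal F_{p-1}\big],$$

where $\Delta X_p=X_p-X_{p-1}$. Write $E_p$ for $Q$-expectation given $\mathcal F_{p-1}$. Our estimates are uniform over configurations.

**Lemma 1.** *Under $E_p$, the variables $\Delta X_p$ and $Y_p-\bar Y_p$ have $L^q$ norms $O_q(C_*^{-1/2})$ and bounded exponential moments of each fixed order.*

*There are $\mathcal F_{p-1}$-measurable variables $e_p\ge C_*^{-3/2}$ such that the following identities hold up to $O(e_p)$. Here $z$ is an anchor, $z',z''$ belong to its group, and $Y_p,\bar Y_p$ without arguments refer to $(z,z')$:*

$$E_p\Delta X_p(z')=\frac{\theta(1-\bar Y_p)-\frac12}{C_*},\qquad E_p[\Delta X_p(z')\Delta X_p(z'')]=\frac{1-\bar Y_p(z',z'')}{C_*},$$

$$E_p[Y_p-\bar Y_p]=-\frac{\bar Y_p^2+\theta\bar Y_p(1-\bar Y_p)}{C_*},\qquad E_p(Y_p-\bar Y_p)^2=\frac{2\bar Y_p^2(1-\bar Y_p)}{C_*},$$

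$$\log\Lambda_p=\frac{r\theta(\theta-1)}{2C_*}.$$

*A product of two increments $\Delta X_p$ from different groups has mean $O(e_p)$. Finally, $\mathcal E=\sum_pe_p\le K(1+\tau)$, and for every $n'\le n$ and $q<\infty$,*

$$\Big\|\sum_{p>n'}e_p\Big\|_{L^q(Q(\cdot\mid\mathcal F_{n'}))}\le K_qn^{-\epsilon}.\tag{4}$$

*Proof.* Under $\mathbb P$ and given $\mathcal F_{p-1}$, the coordinates of $\sqrt{C_p/M(2s)}\,f_p(z)/\|f_{p-1}(z)\|$ are i.i.d. copies of a centered complex Gaussian process $U(z)$. With $(t,s)^*=(-t,s)$,

$$\mathbb E|U(z)|^2=1,\qquad|\mathbb EU(z)\overline{U(z')}|^2=\bar R_p(z,z'),\qquad|\mathbb EU(z)U(z')|^2=\bar R_p(z,z'^*).$$

Let $A_{zz'}$ be the empirical mean of $U(z)\overline{U(z')}$. Then $\Delta X_p(z)=\log A_{zz}$ and $R_p=|A_{zz'}|^2/(A_{zz}A_{z'z'})$.

The entries of $A-\mathbb EA$ are $O_q(C_*^{-1/2})$ in $L^q$, and exceed $1/2$ in modulus with probability $O(e^{-cC_*})$. Each $A_{zz}$ is a convex combination of two normalized chi-square variables, so its fixed real powers have bounded means. This gives the moment bounds. It also justifies second-order Taylor expansion with expected remainder $O(C_*^{-3/2})$.

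Call all pairs $(z,z'^*)$ *far*, and also all pairs $(z,z')$ from different groups. Set

$$e_p=C_*^{-3/2}+|C_p^{-1}-C_*^{-1}|+C_*^{-1}\sum_{\rm far}\bar R_p.$$

Wick's formula gives the bilinear covariances

$$C_p\,\mathrm{Cov}(A_{12},A_{34})=\mathbb E[U_1\bar U_4]\,\mathbb E[U_3\bar U_2]+\mathbb E[U_1U_3]\,\overline{\mathbb E[U_2U_4]}.$$

The second product contributes $O(e_p)$ to the covariance. So does the first when $\{1,2\}$ and $\{3,4\}$ lie in different groups.

Within a group, rotate a phase so that $\mathbb EA_{zz'}=\sqrt R$, where $R=\bar R_p$. Write $A_{zz}=1+a_1$, $A_{z'z'}=1+a_2$ and $A_{zz'}=\sqrt R+a_3$. In units of $1/C_*$, the variables $a_1^2,a_2^2,|a_3|^2$ have mean $1$. The variables $a_1a_2,a_3^2$ have mean $R$, and $a_1a_3,a_2a_3$ have mean $\sqrt R$. The linear and quadratic parts of $R_p-R$ are

$$2\sqrt R\,\mathrm{Re}\,a_3-R(a_1+a_2),\qquad|a_3|^2-2\sqrt R\,(a_1+a_2)\mathrm{Re}\,a_3+R(a_1^2+a_1a_2+a_2^2).$$

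In the same units, $R_p-R$ therefore has mean $(1-R)^2$, variance $2R(1-R)^2$, and covariance $R(1-R)$ with $\Delta X_p(z)$. Similarly, $\Delta X_p(z)$ has mean $-\frac12$ and covariance $R$ with $\Delta X_p(z')$. This gives $\log\Lambda_p$.

The one-step density of $Q$ is $1+\theta\sum_j\Delta X_p(z_j)+O_{L^q}(C_*^{-1})$. It shifts means by $\theta$ times the covariance with $\sum_j\Delta X_p(z_j)$ and preserves second moments, up to $O(C_*^{-3/2})$. The identities follow.

For a far pair, (3) gives $\delta\ge c\ell^2/n$, while

$$\delta\sum_{p>n'}R_{p-1}=R_{n'}-R_n+\sum_{p>n'}(R_p-\bar R_p).$$

Each term of the last sum has conditional mean $O(1/C_*)$ and conditional $L^q$ norm $O_q(C_*^{-1/2})$. By Burkholder's inequality, the right side is $O_q(1+\tau)$ in $L^q$. The pair thus contributes $O_q(\tau(1+\tau)/\ell^2)$ to (4). The deterministic terms sum to $O(n^{-1/4})$. ∎

By (4), $Q(\mathcal E>n^{-\epsilon/2})$ is smaller than every power of $1/n$, whereas $e^{K\mathcal E}$ is polynomially bounded. Hence, for any random variable $F\in[0,1]$,

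$$\mathbb E\big[Fe^{\theta\sum_jX_n(z_j)}\big]=e^{r\theta(\theta-1)\tau/2}\big((1+o(1))\,\mathbb E_QF+O(n^{-d})\big).\tag{5}$$

**Lemma 2.** *Let $\lambda>0$, fix $\vartheta\in[0,1)$, and put $n'=\lfloor\vartheta n\rfloor$ and $\tau'=(n-n')/C_*$. Given $\mathcal F_{n'}$, the $Q$-probability that $(X_n(z_j)-X_{n'}(z_j))_j$ lies in any product of intervals is within $O(n^{-\epsilon/4})$ of its value for independent $\mathcal N((\theta-\frac12)\tau',\tau')$ variables.*

*Proof.* Replace the increments, starting from the last, by independent $\mathcal N((\theta-\frac12)/C_*,1/C_*)$ variables. By Taylor's theorem and Lemma 1, the conditional mean of a test function $\psi$ changes by at most $K\|\psi\|_{C^3}n^{-\epsilon}$. Now bound the indicator above and below by functions smoothed at scale $n^{-\epsilon/4}$. ∎

### 2.3 Height and shape of a spectral peak

Assume $\lambda\ge1$ and put $\alpha=\lambda^{-1/2}$. Define $\alpha_n>0$ and a level $b$ by

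$$Ne^{-\alpha_n^2\tau/2}=\sqrt{2\pi\tau},\qquad b=(\alpha_n-\tfrac12)\tau.$$

Then $\alpha_n\to\alpha$, and

$$e^{-\alpha_nb+\alpha_n(\alpha_n-1)\tau/2}=\sqrt{2\pi\tau}/N.\tag{6}$$

Unless stated otherwise, $Q$ now uses $\theta=\alpha_n$.

For $n'=\lfloor\vartheta n\rfloor$, write $\tilde X_j=(X_{n'}(z_j)-n'b/n)/\sqrt\tau$. If $\vartheta<1$, the $I_j$ are bounded intervals, and $F\in[0,1]$ is $\mathcal F_{n'}$-measurable, then

$$N^r\,\mathbb E\big[F;\ X_n(z_j)-b\in I_j\ \forall j\big]=\mathbb E_Q\Big[F\prod_j\varrho(\tilde X_j)\Big]\prod_j\int_{I_j}e^{-\alpha h}dh+o(1),\tag{7}$$

where $\varrho(x)=(1-\vartheta)^{-1/2}e^{-x^2/(2-2\vartheta)}$.

To see this, put $h_j=X_n(z_j)-b$ and apply (5) and (6) to the bounded variable $F\prod_je^{-\alpha_nh_j}\mathbf 1_{I_j}(h_j)$. Then use Lemma 2, whose error is $o(\tau^{-r/2})$. The Gaussian density that replaces the conditional law of $h_j$ is $(\varrho(\tilde X_j)+o(1))/\sqrt{2\pi\tau}$, uniformly on $I_j$.

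**Lemma 3 (height).** *The following hold for all real $h$.*

*(a) For a single group with anchor $z$, let $F\in[0,1]$ be a function of the differences $X_p(z')-X_p(z)$, $p\le n$, within the group. Then*
$$\mathbb E\big[F;\ X_n(z)-b\in[h,h+1]\big]\le KN^{-1}e^{-\alpha_nh}\,(\mathbb E_QF+n^{-d}).$$

*(b) $\int_H\mathbb P(X_n(t,s)-b\in[h,h+1])\,dt\le Ke^{-\alpha_nh}$. The points within $4\ell$ of $\partial H$ contribute $o(1)e^{-\alpha_nh}$.*

*(c) $\mathbb P(\sup_tX_n(t,s)>b+h)\le Ke^{-\alpha_nh}$.*

*Proof.* (a) Suppose the group has $r'$ points. Let $\Sigma_p$ be the Gram matrix of the real and imaginary parts of their vectors $f_p$. There is a linear map $\mathcal A$ such that, in law as a process,

$$\Sigma_p=C_p^{-1}\mathcal A(\Sigma_{p-1})^{1/2}\,\Xi_p^\top\Xi_p\,\mathcal A(\Sigma_{p-1})^{1/2},$$

where the $\Xi_p$ are independent standard Gaussian $C_p\times2r'$ matrices. The Frobenius norm of $\Xi_p$ is independent of its direction. By homogeneity, $T=\sum_p\log\|\Xi_p\|_F^2$ is therefore independent of $(X_n(z)-T,F)$.

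Reweighted by $e^{\alpha_nT}$, the variable $T$ is a sum of logarithms of independent Gamma variables with shapes $r'C_p+\alpha_n$. Its density is log-concave, with variance at least $c\tau$. A log-concave density is bounded by the reciprocal of its standard deviation, so

$$\mathbb P(T\in[x,x+1])\le K\tau^{-1/2}e^{-\alpha_nx}\,\mathbb Ee^{\alpha_nT}.$$

The expectation in (a) is thus at most $K\tau^{-1/2}e^{-\alpha_n(b+h)}\mathbb E[Fe^{\alpha_nX_n(z)}]$. Apply (5) and (6).

(b) Away from the boundary use (a). At an arbitrary $z$, the expansion in Lemma 1 gives

$$\log\mathbb E[e^{\theta\Delta X_p(z)}\mid\mathcal F_{p-1}]=\frac{\theta(\theta-1)(1+\bar R_p(z,z^*))}{2C_p}+O(C_*^{-3/2}).$$

Since $\lim\alpha_n\le1$, we get $\mathbb Ee^{\alpha_nX_n(z)}\le n^{o(1)}e^{\alpha_n(\alpha_n-1)\tau/2}$. Markov's inequality bounds the integrand by $n^{o(1)}N^{-1}e^{-\alpha_nh}$. The boundary layer has volume $O(N\ell/L)$.

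(c) The function $(\log\|f_n\|^2-b-h+1)_+$ is subharmonic on $\mathbb R^{2d}$, because $f_n$ is entire in $s+\iota t$. As $M(2s)\ge1$, it exceeds $1$ wherever $X_n>b+h$. By the mean value inequality and the symmetries in $t$, the event in (c) forces its integral over $H\times\{s':|s'-s|\le1\}$ to be at least $c$. By (b), this integral has mean at most $Ke^{-\alpha_nh}$. ∎

**Lemma 4 (isolation).** *Let $z=(t,s)$ be an anchor and let $z'=(t+u,s)$ be in its group, with $|u|\le\ell$. Put $D_p=X_p(z')-X_p(z)$. For $n/2\le n'\le n$,*

$$\mathbb E_Q\min(1,e^{D_{n'}})\le Ke^{-c\min(|u|^2,\tau)},$$

*where $c$ depends only on $v$ and $\alpha$.*

*Proof.* Let $c_0=\alpha^2/32$. By Lemma 1, $\Delta D_p$ has mean $-\alpha_n\bar Y_p/C_*$ and second moment $2\bar Y_p/C_*$, up to $O(e_p)$. Hence

$$\log E_pe^{\frac\alpha4\Delta D_p-c_0(Y_p-\bar Y_p)}\le\frac{\bar Y_p}{C_*}\Big(-\frac{\alpha\alpha_n}4+\frac{\alpha^2}8+c_0\max(1,\alpha_n)+2c_0^2\Big)+Ke_p.$$

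For large $n$ the bracket is at most $-c_0$. Also $\bar Y_p-Y_{p-1}\ge\delta(1-\bar Y_p)$. It follows that

$$\exp\Big(\tfrac\alpha4D_p-c_0Y_p+c_0\,p\min(C_*^{-1},\delta)-K\sum_{p'\le p}e_{p'}\Big)$$

is a supermartingale starting at one. On $\{\mathcal E\le1\}$, use $\min(1,e^D)\le e^{\alpha D/4}$ and (3). On the complement, use (4). ∎

For $\lambda\ge1$, we now fix $\epsilon$ so small that $\ell^de^{-c\tau}\to0$.

The next lemma is the source of the bumps. Near a high point, $X_n$ is a paraboloid with random slope and deterministic curvature.

**Lemma 5 (shape).** *Let $\lambda>1$, and let each group consist of the points $z_j+u$, with $u$ in a fixed finite subset of $\mathbb R^{2d}$. Under $Q$, jointly in $j$, $u$ and finitely many $\vartheta\in(0,1]$, with $n'=\lfloor\vartheta n\rfloor$,*

$$X_{n'}(z_j+u)-X_{n'}(z_j)\Rightarrow2B_j(\vartheta)\cdot u-\vartheta|u|^2,\qquad\tilde X_j\Rightarrow B_j'(\vartheta).$$

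*The $B_j$ are Brownian motions in $\mathbb R^{2d}$ with covariance $I/(2\alpha)$ per unit time. The $B_j'$ are standard real Brownian motions. All are independent.*

*Proof.* Consider an anchor $z$ and $z'=z+u$. We first prove that, in $Q$-probability,

$$\frac1{C_*}\sum_{p\le n'}\bar Y_p(z,z')\to\frac{\vartheta|z-z'|^2}{\alpha}.\tag{8}$$

Put $a=\alpha/2$, $V(x)=(x+1/\tau)^{1+a}$ and $w_p=\bar Y_p+1/\tau$. The first three derivatives of $V$ are $O(\tau^2)$ on $[0,1]$. By (3), $0\le\bar Y_p-Y_{p-1}\le K/(C_*\tau)$. Since $\alpha_n<1$ for large $n$, Lemma 1 and then Young's inequality give

$$\begin{aligned}E_pV(Y_p)-V(Y_{p-1})&\le\frac{1+a}{C_*}\Big(-(\alpha_n-a)w_p^{1+a}+\frac K\tau w_p^a\Big)+K\tau^2e_p\\&\le\frac{-c\,w_p^{1+a}+K\tau^{-1-a}}{C_*}+K\tau^2e_p.\end{aligned}$$

Summing from $Y_0=0$ yields

$$\max_p\mathbb E_QV(Y_p)+\frac1{C_*}\sum_p\mathbb E_Qw_p^{1+a}=O(\tau^{-a}).$$

Thus $\max_p\mathbb E_QY_p\to0$, and $C_*^{-1}\sum_p\bar Y_p^2\to0$ in $L^1(Q)$. Lemma 1 also gives

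$$Y_{n'}=\delta\sum_{p\le n'}(1-Y_{p-1})-\frac{\alpha_n}{C_*}\sum_{p\le n'}\bar Y_p-\frac{1-\alpha_n}{C_*}\sum_{p\le n'}\bar Y_p^2+\mathcal M+O(\mathcal E),$$

where the martingale term satisfies $\mathbb E_Q\mathcal M^2\le\mathbb E_Q[2C_*^{-1}\sum_p\bar Y_p^2+K\mathcal E]\to0$. Since $n'\delta\to\vartheta|u|^2$, this proves (8).

Consequently $D_p=X_p(z')-X_p(z)$ has total drift tending to $-\vartheta|u|^2$ by time $n'$. Its total conditional variance tends to $2\vartheta|u|^2/\alpha$. In particular, $D_n$ is tight under $Q$.

Let $Q'$ use $z'$ as the anchor in place of $z$. Then $dQ/dQ'=e^{-\alpha_nD_n+O(\mathcal E)}$ is tight under $Q$. Events of vanishing $Q'$-probability therefore have vanishing $Q$-probability. So (8) holds under $Q$ for every pair in the group.

By Lemma 1, the total conditional covariance of the differences with offsets $u$ and $u'$ now tends to

$$\frac\vartheta\alpha\big(|u|^2+|u'|^2-|u-u'|^2\big)=\frac{2\vartheta}\alpha\,u\cdot u'.$$

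The variable $\tilde X_j$ has vanishing total drift and total conditional variance tending to $\vartheta$. Its covariance with a difference is $O(\tau^{-1/2})$ in probability, by (8). Covariances between groups are $O(\mathcal E)$. The fourth moments of all increments sum to $O(n/C_*^2)\to0$.

A martingale array whose conditional covariances converge in probability to constants, and whose fourth moments have vanishing sum, has the corresponding Gaussian limit [4, Corollary 3.1]. This proves the lemma. ∎

### 2.4 Above the threshold

Let $\lambda>1$. Fix $\vartheta\in[\frac12,1)$ and put $n'=\lfloor\vartheta n\rfloor$. We locate the peaks at step $n'$, so that (7) applies to their final heights.

Call $t\in H\cap\mathbb Z^d$ a *leader* if it is at least $4\ell$ from $\partial H$ and

$$X_{n'}(t,0)>X_{n'}(t+u,0)\quad\text{for all }u\in\mathbb Z^d\text{ with }0<|u|\le\ell.$$

Its height is $h_t=X_n(t,0)-b$. Its slope $\zeta_t=(\eta_t,\xi_t)\in\mathbb R^d\times\mathbb R^d$ is defined by

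$$\zeta_t\cdot e=\tfrac14\big[X_{n'}((t,0)+e)-X_{n'}((t,0)-e)\big]$$

for the coordinate vectors $e$ of $\mathbb R^{2d}$.

**Lemma 6.** *The marks $(h_t,\zeta_t)$ of the leaders converge to a Poisson process $\Pi_\vartheta$ with intensity*

$$e^{-\alpha h}dh\;\mathbf 1\{\|\eta\|_\infty<\vartheta/2\}\;\mathcal N\big(0,\tfrac{\vartheta}{2\alpha}I\big)(d\eta\,d\xi).$$

*Proof.* It suffices to show that the factorial moment measures converge, on products of bounded boxes, to the powers of this intensity.

Distinct leaders are more than $\ell$ apart. By (7), each such $r$-tuple contributes $O(N^{-r})$. We may therefore discard the $o(N^r)$ tuples containing a pair closer than $3\ell$.

For each remaining tuple, take $F$ in (7) to be the indicator that all its points are leaders with slopes in the given boxes. Restrict the comparisons in the definition of a leader to $|u|\le A$, where $A\ge1$. By Lemma 4, this changes $F$ with $Q$-probability at most

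$$K\sum_{|u|>A}e^{-c|u|^2}+K\ell^de^{-c\tau}.$$

Now apply Lemma 5. The slopes converge to the $B_j(\vartheta)$. The restricted condition becomes $2\eta\cdot u<\vartheta|u|^2$ for all integer $u$ with $0<|u|\le A$, which is equivalent to $\|\eta\|_\infty<\vartheta/2$. The $\tilde X_j$ become independent of the slopes and of each other, and $\mathbb E\varrho(B_j'(\vartheta))=1$. Sum over the $(1+o(1))N^r$ tuples, and let $A\to\infty$. ∎

We next check that the leaders account for the whole integral $Z(s)$. For a mark $(h,\eta,\xi)$, write

$$\Psi(u,s)=h+2\eta\cdot u+2\xi\cdot s-|u|^2-|s|^2.$$

**Lemma 7.** *Jointly for finitely many $s$ and continuous, compactly supported $\chi\ge0$,*

$$\mathcal I_n:=\int_H\chi(X_n(t,s)-b)\,dt\ \Rightarrow\ \mathcal I:=\sum_{\Pi_1}\int_{\mathbb R^d}\chi(\Psi(u,s))\,du.$$

*Proof.* We first compare means. By Lemma 3(b) and (7) with $r=1$ and $\vartheta=0$, we have $\mathbb E\mathcal I_n\to\int\chi(h)e^{-\alpha h}dh$. Shifting $h$ in the intensity of $\Pi_1$ shows that $\mathbb E\mathcal I$ is this same integral multiplied by

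$$\mathbb Ee^{\alpha(2\xi\cdot s-|s|^2)}\cdot\int_{\|\eta\|_\infty<1/2}\int_{\mathbb R^d}(\alpha/\pi)^{d/2}e^{-\alpha|u-\eta|^2}\,du\,d\eta,$$

where $\xi\sim\mathcal N(0,I/(2\alpha))$. Both factors equal one. Thus $\mathbb E\mathcal I_n\to\mathbb E\mathcal I$.

Let $\mathcal I_n^A\le\mathcal I_n$ be the integral over the balls of radius $A$ around leaders with $|h_t|,|\zeta_t|\le A$. These balls are disjoint for large $n$. Define $S_n^A$ by replacing the integrand at $t+u$ with $\chi(\Psi(u,s))$, using the mark of $t$.

For fixed $u$, the replacement error is at most the modulus of continuity of $\chi$ at

$$\big|X_n(t+u,s)-X_n(t,0)-2\zeta_t\cdot(u,s)+|u|^2+|s|^2\big|.$$

This expression involves only differences among at most $4d+2$ points. Under $Q$ it converges to $2|(B(1)-B(\vartheta))\cdot(u,s)|$, uniformly in $t$, by Lemma 5. Sum Lemma 3(a) over $t$ and use bounded convergence in $u$. We obtain

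$$\lim_{\vartheta\uparrow1}\limsup_n\mathbb E|\mathcal I_n^A-S_n^A|=0.$$

By Lemma 6, $S_n^A$ converges in law to the corresponding sum over $\Pi_\vartheta$. As $\vartheta\uparrow1$ and then $A\to\infty$, that sum converges in law to $\mathcal I$, and its mean converges to $\mathbb E\mathcal I$. These convergences are joint in $(s,\chi)$. Finally,

$$\mathbb E|\mathcal I_n-S_n^A|\le\mathbb E\mathcal I_n-\mathbb ES_n^A+2\,\mathbb E|\mathcal I_n^A-S_n^A|.$$

By Fatou's lemma and the comparison of means, the right side vanishes as $n\to\infty$, $\vartheta\uparrow1$ and $A\to\infty$, in that order. ∎

Take $\chi\le\exp$ with equality on $[-A,A]$. By Lemma 3(b), values $X_n-b<-A$ contribute at most $Ke^{-(1-\alpha_n)A}$ to the mean of $e^{-b}Z(s)$. By Lemma 3(c), values above $A$ occur with probability at most $Ke^{-\alpha_nA}$. Letting $A\to\infty$ gives, jointly in $s$,

$$e^{-b}Z(s)\Rightarrow\sum_{\Pi_1}\int e^{\Psi(u,s)}du=\pi^{d/2}\sum_{\Pi_1}e^{h+|\eta|^2}\,e^{2\xi\cdot s-|s|^2}.$$

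The weights $e^{h+|\eta|^2}$ form a Poisson process with intensity proportional to $x^{-1-\alpha}dx$. They carry independent marks $\xi\sim\mathcal N(0,I/(2\alpha))$. The sums are finite because $\alpha<1$. By (2),

$$\int e^{2s\cdot x}\mu_n(dx)\Rightarrow\sum_jP_j\,e^{2s\cdot\xi_j+|s|^2}.$$

The right side is the Laplace transform of $\mu$ at $2s$. This proves part 2 for the linear stack.

### 2.5 At and below the threshold

By (2), we need $Z(s)/Z(0)\to1$ in probability. Both cases use a truncated second moment. Let $H'$ be the part of $H$ at distance at least $\ell$ from the boundary.

**Case $\lambda<1$:** Choose $\kappa\in(\lambda,1)$, then $a\in(0,1)$ with $(1+a)\lambda<\kappa$, and then $\epsilon<(1-\kappa)/2$. Put $b'=\frac{\kappa d}2\log n$ and $Z'=\int_{H'}e^{X_n}\mathbf 1\{X_n\le b'\}\,dt$. On $H'$, (5) with $\theta=1+a$ gives

$$\mathbb E[e^{X_n};X_n>b']\le Ke^{-ab'+a(1+a)\tau/2}\to0.$$

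Hence $\mathbb E[Z(s)-Z']=o(N)$, while $\mathbb EZ(s)=N$.

In $\mathbb EZ'^2$, pairs at least $\ell$ apart contribute at most $(1+o(1))N^2$, by (5) with $\theta=1$. The other pairs contribute at most $KN\ell^de^{b'}=o(N^2)$. So $Z(s)/N\to1$ in probability.

**Case $\lambda=1$:** Fix $A$ and put $Z'=\int_{H'}e^{X_n-b}\mathbf 1\{X_n\le b+A\}\,dt$. Let

$$\Phi_n=\mathbb P\big(\mathcal N(\tau/2,\tau)\le b+A\big),\qquad m_n=Ne^{-b}\Phi_n=\int_{-\infty}^Ae^{(1-\alpha_n)h-h^2/(2\tau)}dh.$$

Since $\alpha_n\to1$, we have $\Phi_n=n^{-o(1)}$ and $m_n\to\infty$.

Apply (5) and Lemma 2 with $\theta=1$. They give $\mathbb EZ'\sim m_n$, and show that pairs at least $\ell$ apart contribute $(1+o(1))m_n^2$ to $\mathbb EZ'^2$.

For a closer pair, take the higher point as anchor and apply Lemma 3(a) with $F=\min(1,e^{D_n})$. By Lemma 4, these pairs contribute at most

$$K\sum_{h\in\mathbb Z,\ h\le A}e^{(2-\alpha_n)h}\int_{|u|\le\ell}\big(e^{-c\min(|u|^2,\tau)}+n^{-d}\big)du=O_A(1).$$

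Thus $Z'/m_n\to1$ in probability. The part of $e^{-b}Z(s)$ outside $H'$ has mean $O(Ne^{-b}\ell/L)=o(m_n)$. By Lemma 3(c), the truncation has any effect with probability at most $Ke^{-\alpha_nA}$. Since $m_n$ does not depend on $s$ and $A$ is arbitrary, $Z(s)/Z(0)\to1$.

This completes the proof for the linear stack.

### 2.6 ReLU activations

Write $\Gamma^p(i)$ for the diagonal matrix of gates $\phi'(a^p(i))$. If a pre-activation is exactly zero, choose its gate by a fair coin shared across pixels. This convention matters with probability at most $n2^{-C}$.

**Case (F):** The gates are the same at every pixel. We use the sign argument of Hanin and Nica [5].

Write $W^p(m)=S_p\tilde W^p(m)S_{p-1}$ and $\beta^p=S_p\tilde\beta^p$. Here $(\tilde W,\tilde\beta)$ has the law of the parameters, $S_0=S_n=I$, and the other $S_p$ are independent diagonal matrices of fair signs. Given $\tilde W,\tilde\beta$ and the earlier signs, $S_p$ makes the gates of layer $p<n$ independent fair coins. The gates are thus independent of $\tilde W$. The signs cancel in the gradient because $S_p\Gamma^pS_p=\Gamma^p$.

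Given the gates, the gradient is therefore a multiple of a linear stack, with $C_p=\operatorname{tr}\Gamma^{n-p}$ for $p<n$ and $C_n=C$. With probability tending to one, all these traces are within $C^{2/3}$ of $C/2$. Then (1) holds, and the theorem follows.

**Case (G):** We show that the upper gates forget the input, and that the lower layers only blur the ERF slightly. Put $n_0=\lceil\log^2n\rceil$.

*Upper layers.* Let bars denote the same network run on the zero input. The ReLU satisfies

$$(\phi(a)-\phi(a'))^2+(\phi(-a)-\phi(-a'))^2\le(a-a')^2.$$

By symmetry of the parameters,

$$\mathbb E\|x^p(i)-\bar x^p\|^2\le\tfrac12\mathbb E\|a^p(i)-\bar a^p\|^2=\gamma\sum_mv(m)\,\mathbb E\|x^{p-1}(i+m)-\bar x^{p-1}\|^2.$$

Each coordinate of $a^p(i)-\bar a^p$ thus has mean square $O(\gamma^p)$. It is independent of $\beta^p$, whose entries have density at most $C$. A given gate therefore differs between the two runs with probability $O(C\gamma^{p/2})$.

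Only polynomially many gates affect $y$. With probability tending to one, all those above layer $n_0$ agree. Then $\partial y/\partial x^{n_0}$ equals its value $\bar g$ in the barred run.

By the sign argument, the conditional law of $\bar g$ given the lower layers does not depend on them. So $\bar g$ is independent of those layers, its law is invariant under rotation of the channels, and the theorem holds for it. From now on, condition on the norms $\|\bar g(j)\|$.

*Lower layers.* Fix a pixel $i$, and put

$$J^p(j)=\frac{\partial x^p(j)}{\partial x^0(i)},\qquad G(i)=\sum_jJ^{n_0}(j)^\top\bar g(j),\qquad\rho(i)=\gamma^{n_0}\sum_jv^{*n_0}(i-j)\|\bar g(j)\|^2.$$

We claim that, uniformly in $i$ and in the norms,

$$\mathbb E\big|\|G(i)\|^2-\rho(i)\big|\le o(1)\,\rho(i).\tag{9}$$

This finishes the proof. Indeed, multiply (9) by $e^{2s\cdot i/L}$ and sum over $i$. Since $M(2s)^{n_0}\to1$, the normalized Laplace transforms of $\|G\|^2$ and $\|\bar g\|^2$ have ratio tending to one in probability.

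To prove (9), we separate the weights from the gates by Gaussian conditioning, as in [6]. Let $\Omega_p$ be the cube of radius $k(2n_0-p)$ about $i$. Let $\mathsf P_p$ be the orthogonal projection onto the span of $\{x^{p-1}(j):j\in\Omega_{p-1}\}$, which has rank $O(n_0^d)$. With fresh independent copies $V^p$ of the weights, set

$$\hat W^p(m)=W^p(m)(I-\mathsf P_p)+V^p(m)\mathsf P_p.$$

Given the earlier layers, $\hat W^p$ has the law of $W^p$. It is also independent of $(W^p\mathsf P_p,\beta^p)$, which determines $a^p$ on $\Omega_p$. By induction, $\hat W$ is independent of the forward pass on all these cubes. Define $\hat J$ and $\hat G$ using $\hat W$ and the true gates.

Let $A(j)$ be any matrices determined by the layers below $p$. Negating one row of $W^p$ together with its bias flips that row's gate and preserves the squared norm of its action on $A$. Hence

$$\mathbb E\Big\|\Gamma^p(j)\sum_mW^p(m)A(j+m)\Big\|_F^2=\gamma\sum_mv(m)\,\mathbb E\|A(j+m)\|_F^2.\tag{10}$$

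By independence, the same identity holds with $\hat W^p$. Thus $\mathbb E\|\hat J^p(j)\|_F^2=C\gamma^pv^{*p}(i-j)$. Integrating first over $\hat W^{p-1}$, which is independent of $\mathsf P_p$, $\Gamma^{p-1}$ and $\hat J^{p-2}$, gives

$$\mathbb E\|\mathsf P_p\hat J^{p-1}(j)\|_F^2\le Kn_0^d\,\gamma^{p-1}v^{*(p-1)}(i-j).$$

For $p=1$ this bound is immediate.

The difference $J^{n_0}-\hat J^{n_0}$ telescopes into $n_0$ terms. Term $p$ is $\Gamma^p(j)\sum_m(W^p-V^p)(m)\,\mathsf P_p\hat J^{p-1}(j+m)$, propagated through the true layers $p+1,\dots,n_0$. By (10) and the last bound,

$$\mathbb E\|J^{n_0}(j)-\hat J^{n_0}(j)\|_F^2\le Kn_0^{d+2}\gamma^{n_0}v^{*n_0}(i-j).$$

Each $\bar g(j)$ is isotropic, and only $O(n_0^d)$ pixels $j$ contribute. Therefore

$$\mathbb E\|G(i)-\hat G(i)\|^2\le Kn_0^{2d+2}C^{-1}\rho(i)=o(1)\,\rho(i).$$

It remains to compute $\hat G(i)$ by back-propagating $\bar g$. Given the gates and the vectors $w^p$ at layer $p$, the vector $w^{p-1}(j)$ is isotropic Gaussian with mean squared norm

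$$2\gamma\sum_mv(m)\|\Gamma^p(j-m)w^p(j-m)\|^2.$$

Only $O(n_0^{d+1})$ vectors are involved. By binomial and chi-square tail bounds, with probability tending to one, the following all hold up to factors $1+O(C^{-1/3})$:

- every gate matrix has trace $C/2$;
- every gate matrix halves the squared norm of its vector;
- every new squared norm equals its conditional mean.

Since $n_0C^{-1/3}\to0$, we get $\|\hat G(i)\|^2/\rho(i)\to1$ in probability whenever $\rho(i)>0$.

Given the gates, the mean of $\|\hat G(i)\|^2$ is a sum over paths from $i$ to pixels $j$. Each path has weight $\|\bar g(j)\|^2$ times one factor $2\gamma v(m)\operatorname{tr}\Gamma^p/C$ per layer. Each trace has mean $C/2$ given the layers below it, so $\mathbb E\|\hat G(i)\|^2=\rho(i)$. Nonnegative variables of mean one that converge to one in probability also converge in $L^1$. This proves (9), and with it the theorem. ∎

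## 3 Consequences for Measuring the ERF

The following statements are consequences of the theorem for $\lambda>1$. We report no experiments.

**Averaging over seeds restores a Gaussian.** Since the $\xi_j$ are independent of the weights $P_j$,

$$\mathbb E\mu_n\to\mathcal N\Big(0,\frac{1+\sqrt\lambda}2I\Big).$$

A Gaussian average of normalized ERFs is therefore no evidence that any individual ERF is Gaussian. In this average, the transition shows only in the variance.

**The field moves off center.** The centroid of $\mu_n$ converges in law to $\sum_jP_j\xi_j$. Using $\mathbb E\sum_jP_j^2=1-\alpha$ [3], each coordinate of this limit has variance

$$\frac{1-\alpha}{2\alpha}=\frac{\sqrt\lambda-1}2.$$

**The mean squared width is unchanged.** The variance of $\mu$ about its own centroid, per coordinate, has expectation

$$\frac12+\frac1{2\alpha}\Big(1-\mathbb E\sum_jP_j^2\Big)=1.$$

In this sense the size $\sigma\sqrt n$ found in [1] survives with its exact constant, although the shape does not.

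**Reshaping the kernel does not move the threshold.** The theorem depends on $v$ only through $\sigma$. A larger fixed kernel, or one with more variance at its periphery as proposed in [1], enlarges the picture and leaves $\lambda$ unchanged.

## 4 Discussion

**Connection to disordered systems.** The integral $Z(0)$ behaves like the partition function of Derrida's random energy model [7], with about $n^{d/2}$ frequencies as its states. The location of the threshold is what that analogy predicts. Truncated second moments and Poisson limits are standard for that model [8]. The additional work here concerns the dependence between frequencies and the variable $s$, which carries the spatial information. The Poisson field of paraboloids in Section 2.4 is known in spatial extreme value theory as Smith's model; see [9].

**Connection to previous work on random networks.** The closest work is [1], whose variance computation describes the mean squared gradient. Xiao et al. [10] analyze Fourier modes of CNNs with infinitely many channels, and Donier [11] recovers the Gaussian ERF from a diffusion equation. Our proof in setting (G) uses the loss of input dependence in the ordered phase of [12]. Frequency selectivity of shallow random convolutional architectures was observed by Saxe et al. [13].

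For fully connected networks with depth proportional to width, Hanin and Nica [5] proved that gradient norms are log-normal. Joint limits for several inputs or outputs appear in [14, 15], and the expansion in Lemma 1 is of the type used in [14]. Matveev et al. [16] study deviations from the tangent kernel regime in CNNs under joint depth and width scaling. Huang and Hanin [17] relate the top singular value of a sum of random matrix products to the random energy model. To our knowledge, none of these works identifies the spatial law of the gradient in a single network.

## 5 Conclusion

We found the limiting ERF of a single random CNN at every depth up to a constant multiple of $C\log C$, for polynomially many channels, in settings (L), (F) and (G). Beyond an explicit threshold, the Gaussian is replaced by a Poisson–Dirichlet mixture of narrower, displaced Gaussians. The proof does not cover He initialization on non-constant inputs, inputs with a bounded number of channels, or trained networks. Whether training keeps the bumps selected at initialization remains open.
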